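\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}

\title{\bf The Approximation Threshold for Vertex Cover on $k$-Partite
Hypergraphs with a Hidden Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $k\ge 3$, we show that a vertex cover within a factor $k-1$ of the
optimum can be found in polynomial time in a $k$-partite $k$-uniform hypergraph
whose partition is not given, and that no smaller constant is possible unless
$P=NP$. In contrast, Lov\'asz's theorem estimates the \emph{size} of an optimal
cover within $k/2$ on the same inputs. We also prove upper and lower bounds for
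dense instances.
\end{abstract}

\section{Introduction}
The \emph{Vertex Cover} problem asks for a smallest set of vertices that meets all
edges of a hypergraph. If every edge has $k$ vertices, any maximal matching yields
a $k$-approximation. Dinur, Guruswami, Khot and Regev~\cite{DGKR05} proved that the
ratio $k-1-\delta$ is NP-hard to achieve, and Khot and Regev~\cite{KR08} raised
this to $k-\delta$ under the Unique Games Conjecture (UGC). A proof of that
conjecture appears in a recent preprint~\cite{O26a}. We do not use it.

The problem is much easier on $k$-partite $k$-uniform hypergraphs.
Lov\'asz~\cite{L75} showed how to round the natural LP with a loss of only $k/2$.
Aharoni, Holzman and Krivelevich~\cite{AHK96} found a matching integrality gap.
Guruswami, Sachdeva and Saket~\cite{GSS15} proved that $k/2$ is optimal under the
UGC, and that $k/2-1+1/(2k)-\delta$ is NP-hard for $k\ge4$. Dense instances were
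studied by Cardinal et al.~\cite{CKSV11} and by Karpinski, Schmied and
Viehmann~\cite{KSV11}, who obtained the ratio $k/(2+(k-2)\eps)$ at density $\eps$.

These algorithms receive the partition as part of their input. For $k=2$ this makes
no difference, since a bipartition is easy to find. For $k\ge3$, finding the
partition is NP-hard. The LP can still be solved without it, and Lov\'asz's theorem
still guarantees a cover within $k/2$ of the LP value. His rounding, however, treats
different parts differently, so it does not tell us how to find that cover.

Earlier results point in both directions. Bansal and Khot~\cite{BK10} showed under
the UGC that nothing better than $k$ is possible on hypergraphs that become
$k$-partite after a small fraction of the vertices is deleted. On the other hand,
an exactly $k$-partite hypergraph can be efficiently $2$-colored without
monochromatic edges~\cite{M93}. We know of no earlier work that determines the
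approximability of Vertex Cover when the partition exists but is hidden.

In this paper we show that the threshold is exactly $k-1$, assuming $P\ne NP$. We
also examine how far the density conditions of~\cite{KSV11} can replace knowledge
of the partition.

\section{Definitions and Notations}
We write $[i]=\{1,\dots,i\}$. Let $H=(V,E)$ be a $k$-uniform hypergraph with $n$
vertices, where $k$ is a constant. The minimum size of a vertex cover is $\tau(H)$.
A set is \emph{independent} if it contains no edge. A \emph{fractional cover} is a
vector $x\in\mathbb R_{\ge0}^V$ with $\sum_{v\in e}x_v\ge1$ for all $e\in E$. One
of minimum total weight can be computed in polynomial time, and its weight is at
most $\tau(H)$.

The \emph{degree} of a vertex or a set of vertices is the number of edges that
contain it. The hypergraph $H-S$ is obtained by deleting all edges that meet $S$.
The \emph{link} $H(v)$ is the $(k-1)$-uniform hypergraph with edges
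$e\setminus\{v\}$, where $v\in e\in E$.

A \emph{strong $q$-coloring} assigns one of $q$ colors to each vertex so that no
color occurs twice in an edge. We call $H$ \emph{$k$-partite} if it has a strong
$k$-coloring, and we number the color classes so that $|V_1|\ge\dots\ge|V_k|$. It
is \emph{balanced} if these sizes are equal. As in~\cite{KSV11}, $H$ is
\emph{$\ell$-wise $\eps$-dense} if there is an $\ell$-element set $I\subseteq[k]$
such that every set consisting of one vertex from each $V_i$, $i\in I$, has degree
at least $\eps\prod_{i\notin I}|V_i|$. For $\ell=0$ this says
$|E|\ge\eps\prod_i|V_i|$, and we simply call $H$ \emph{$\eps$-dense}. The condition
for any $\ell$ implies the one for $\ell=0$.

In the problem with a \emph{hidden partition}, the input is only $(V,E)$. An
algorithm has ratio $\rho$ if it outputs a vertex cover of size at most
$\rho\,\tau(H)$ whenever some partition with the stated properties exists.

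Let $\T=\mathbb R/\mathbb Z$ with its usual distance. The spaces $\T^M$ and
$[0,1]^M$ carry the sup metric and the uniform probability measure. For
$x\in\T^M$ and $c\in\T$, the point $x+c$ is obtained by adding $c$ to every
coordinate.

\section{Our Results}
Our main result (Theorems~\ref{thm:alg} and~\ref{thm:hard}) is that, for every
$k\ge3$, the best constant ratio achievable in polynomial time with a hidden
partition is
$$k-1,$$
unless $P=NP$. Since the LP value always lies between $2\tau(H)/k$ and $\tau(H)$,
finding a cover is harder than estimating its size, by a factor that tends to $2$
as $k$ grows. See Feige and Jozeph~\cite{FJ15} for separations of estimation from
approximation in problems without a promise.

The algorithm replaces the unknown partition by a solution of a linear system
modulo a prime, from which it reads a separate rounding threshold for each vertex.
LPs and linear equations have been combined before for promise constraint
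satisfaction~\cite{BG19}, and random dilation modulo a prime is familiar from
Erd\H{o}s's argument for sum-free sets~\cite{E65}.

For dense instances with a hidden partition, Theorems~\ref{thm:dense}
and~\ref{thm:hard} give the following.
\begin{itemize}
\item In the $\eps$-dense case, the ratio $k-1-(k-2)\eps$ is achievable. Its limit
$k-1$ for $\eps\to0$ is optimal unless $P=NP$.
\item In the balanced $\ell$-wise $\eps$-dense case with $\ell\ge k/2$, the ratio
$k/(2+(k-2)\eps)$ of~\cite{KSV11} is achievable for every fixed $\eps>0$.
\item In the same case with $\ell<k/2-1$ and a small enough constant $\eps$, even
the ratio $k/2$ is NP-hard to achieve.
\end{itemize}

The lower bounds come from a gap theorem for strongly $(r+1)$-colorable $r$-uniform
hypergraphs (Theorem~\ref{thm:gap}). We prove it from ordinary Label Cover by
adapting the method that OpenAI~\cite{O26c} introduced for independent sets in
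$3$-colorable graphs. Section~\ref{sec:lb} says which ingredients come from there.

\section{Approximation Algorithms}
\subsection{General Instances}
The upper bound needs less than a $k$-partition. It is enough that some set meets
all edges in the same number of vertices, as the part $V_1$ does.

\begin{theorem}\label{thm:alg}
For every $k\ge2$ there is a deterministic polynomial time algorithm with ratio
$k-1$ for Vertex Cover on $k$-partite $k$-uniform hypergraphs with a hidden
partition. It has the same ratio on every $k$-uniform hypergraph for which there
exist $X\subseteq V$ and $j\in[k-1]$ with $|e\cap X|=j$ for all edges $e$.
\end{theorem}

The algorithm is given in Figure~\ref{fig:round}. For a nonzero $b\in\F_p$, we
write $\langle b\rangle$ for its representative in $[p-1]$. The following lemma
implements Step~2.

\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
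\textbf{Algorithm $Round(\cdot)$}\\[1ex]
Input: a $k$-uniform hypergraph $H=(V,E)$ as in Theorem~\ref{thm:alg}
\begin{enumerate}
\item Compute a minimum fractional cover $x$ and a prime $p$ with $kn^2<p\le2kn^2$.
\item Find $g\in(\F_p\setminus\{0\})^V$ with $\sum_{v\in e}g_v=0$ for all $e\in E$.
\item For each $a\in\F_p\setminus\{0\}$, let
$C_a=\{v\in V\mid \langle ag_v\rangle\le(k-1)\,p\,x_v\}$.
\item Return a smallest set $C_a$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm $Round$}\label{fig:round}
\end{figure}

\begin{lemma}\label{lem:kernel}
A vector $g$ as in Step~2 exists and can be found in polynomial time without
knowing $X$.
\end{lemma}
\begin{proof}
The vector that equals $k-j$ on $X$ and $-j$ elsewhere solves the equations and has
no zero entry. By Gaussian elimination, compute a basis $g^1,\dots,g^b$ of the
solution space, where $b\le n$. For each vertex $v$, some basis vector is nonzero
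at $v$. Hence $\sum_i g^i_vz^{i-1}$ is a nonzero polynomial in $z$ of degree less
than $n$. These $n$ polynomials have fewer than $n^2<p$ roots in total. Trying all
$z\in\F_p$, we find a solution $g=\sum_iz^{i-1}g^i$ with no zero entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $a\ne0$ and an edge $e$. The integer $\sum_{v\in e}\langle ag_v\rangle$ is a
multiple of $p$ and is smaller than $kp$. Therefore
$$\sum_{v\in e}\langle ag_v\rangle\;\le\;(k-1)p\;\le\;\sum_{v\in e}(k-1)\,p\,x_v ,$$
and some $v\in e$ belongs to $C_a$. So every $C_a$ is a vertex cover.

If $a$ is uniformly random, then $\langle ag_v\rangle$ is uniform on $[p-1]$,
because $g_v\neq0$. Thus
$$\Ex|C_a|\;\le\;\frac{(k-1)p}{p-1}\sum_vx_v
\;\le\;(k-1)\tau(H)+\frac{(k-1)n}{p-1}\;<\;(k-1)\tau(H)+1 .$$
Since $|C_a|$ is an integer, the smallest $C_a$ has at most $(k-1)\tau(H)$ elements.
\end{proof}

\subsection{Dense Instances}
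\begin{theorem}\label{thm:dense}
Fix $k\ge3$ and $\eps\in(0,1]$. On $k$-partite $k$-uniform hypergraphs with a
hidden partition, the following ratios are achievable in deterministic polynomial
time:
\begin{enumerate}
\item[(a)] $k-1-(k-2)\eps$, if the hypergraph is $\eps$-dense;
\item[(b)] $\rho/(1+(\rho-1)\eps)$ with $\rho=\max\{k/2,\,k-\ell\}$, if the
hypergraph is balanced and $\ell$-wise $\eps$-dense, where $\ell\in[k-1]$.
\end{enumerate}
\end{theorem}

As in~\cite{KSV11}, we first extract a large subset of an optimal cover. The
procedure in that paper branches on the vertices of the smallest part. The version
in Figure~\ref{fig:branch} branches on a vertex of maximum degree, and so needs no
partition.

\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\textbf{Procedure $Branch(\cdot)$}\\[1ex]
Input: a $k$-uniform hypergraph $H=(V,E)$ with $k\ge1$
\begin{enumerate}
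\item If $E=\emptyset$ or $k=1$, return the family whose only member is
$\bigcup_{e\in E}e$.
\item Let $v$ be a vertex of maximum degree.
\item Return $\{S\cup\{v\}\mid S\in Branch(H-\{v\})\}\;\cup\;Branch(H(v))$.
\end{enumerate}
\end{minipage}}
\caption{Procedure $Branch$}\label{fig:branch}
\end{figure}

\begin{lemma}\label{lem:branch}
Let $H$ be $k$-partite and $k$-uniform with parts of sizes
$n_1\ge\dots\ge n_k\ge1$. Then $Branch(H)$ runs in polynomial time. For every
vertex cover $C$, its output contains a set $S\subseteq C$ with
$|S|\ge|E|/(n_1\cdots n_{k-1})$.
\end{lemma}
\begin{proof}
Unrolling the first recursive call leaves at most $n$ calls on $(k-1)$-uniform
hypergraphs, so the running time is polynomial. Note that the output sets contain
no isolated vertices.

We use induction on $k+|E|$. The cases in Step~1 are clear. Put
$\Pi=n_1\cdots n_{k-1}$. The degree of $v$ lies between $|E|/n_k$ and $\Pi$. If
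$v\in C$, induction for $H-\{v\}$ gives a set $S\subseteq C\setminus\{v\}$ with
$|S|\ge|E|/\Pi-1$, and $S\cup\{v\}$ is as required.

If $v\notin C$, then $C$ covers $H(v)$. Let $v\in V_i$, and let $\Pi'$ be the
product of the $k-2$ largest of the numbers $n_j$ with $j\ne i$. Induction for
$H(v)$ gives $S\subseteq C$ with $|S|\ge|E|/(n_k\Pi')$. Now $n_k\Pi'$ is a product
of the sizes of $k-1$ different parts, so it is at most $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Suppose that we have a $\rho$-approximation for all hypergraphs $H-S$. Apply it for
each $S\in Branch(H)$, add $S$ to the result, and keep the smallest cover. By
Lemma~\ref{lem:branch}, some $S$ lies in an optimal cover and has at least
$\eps|V_k|$ elements. So the size $A$ of our cover satisfies
\begin{equation}\label{eq:dense}
A\;\le\;|S|+\rho\,(\tau(H)-|S|)\;\le\;\rho\,\tau(H)-(\rho-1)\eps|V_k| .
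\end{equation}
Part (a) follows from Theorem~\ref{thm:alg} and $|V_k|\ge\tau(H)$.

For (b), we first recover $\ell$ parts. Consider the vertices of degree at least
$\eps(n/k)^{k-1}$. They include all vertices of the $\ell$ parts in the density
condition. Join two such vertices if their links have a common edge, which forces
them into the same part. Vertices in different components of this graph have
edge-disjoint links, so there are at most $k^{k-1}/\eps$ components. Each of the
$\ell$ parts is a union of components. By trying a constant number of
possibilities, we therefore find disjoint sets $X_1,\dots,X_\ell$ of size $n/k$,
each meeting every edge exactly once.

These sets allow a threshold rounding of the kind used in~\cite{L75,AHK96}. Draw
$\theta\in[0,1)$ uniformly, and let $\{\cdot\}$ denote the fractional part. Every
vertex $v$ gets the threshold $\theta_v=\theta$, with the following exceptions.
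\begin{itemize}
\item If $\ell\le k/2$, all the sets $X_i$ get $1-\theta$.
\item If $\ell>k/2$ and $k$ is even, $k/2$ of them get $1-\theta$.
\item If $\ell>k/2$ and $k$ is odd, $(k-3)/2$ of them get $1-\theta$, one gets
$\{\theta+1/2\}$, and one gets $1-\{2\theta\}$.
\end{itemize}
Each $\theta_v$ is uniform on $[0,1]$. The thresholds in an edge sum to at most
$k-\ell$ in the first case. They sum to $k/2$ in the other two, since
$\theta+\{\theta+1/2\}+1-\{2\theta\}=3/2$. So if $x$ is a minimum fractional cover
of $H-S$, then $\{v\mid\theta_v\le\rho x_v\}$ covers $H-S$ and has expected size at
most $\rho\,\tau(H-S)$. This set changes at only $O(n)$ values of $\theta$, so we
can try all outcomes.

Finally, we return $X_1$ if it is smaller than the cover found. Then $A\le|V_k|$,
and~\eqref{eq:dense} gives $A\le\rho\,\tau(H)-(\rho-1)\eps A$, which is (b).
\end{proof}

\section{Inapproximability Results}\label{sec:lb}
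This section proves the following lower bounds.

\begin{theorem}\label{thm:hard}
Let $k\ge3$ and $\delta\in(0,1)$, and assume $P\ne NP$. For Vertex Cover on
$k$-partite $k$-uniform hypergraphs with a hidden partition, the following hold.
\begin{enumerate}
\item[(a)] No polynomial time algorithm has ratio $k-1-\delta$, even if the degrees
are bounded by a suitable constant depending on $k$ and $\delta$.
\item[(b)] For every $0\le\ell\le k-3$ there is an $\eps>0$ such that no polynomial
time algorithm has ratio $k-\ell-1-\delta$ on balanced $\ell$-wise $\eps$-dense
instances.
\end{enumerate}
\end{theorem}

Part (a) cannot come from a gap between two families of $k$-partite hypergraphs,
because the LP detects every such gap larger than $k/2$. We use a gap problem in
which only the YES instances have a coloring.

\begin{theorem}\label{thm:gap}
For every $r\ge2$ and $\delta\in(0,1)$ there is a $\Delta$ such that, for
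$r$-uniform hypergraphs $H$ with $n$ vertices and maximum degree at most $\Delta$,
it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item YES: $H$ has a strong $(r+1)$-coloring, and $\tau(H)\le(1/r+\delta)n$.
\item NO: $\tau(H)\ge(1-\delta)n$.
\end{itemize}
\end{theorem}

For graphs, hardness with $3$-colorable YES instances is the main result
of~\cite{O26c}, and the factor $2-\delta$ for Vertex Cover is that of~\cite{O26b}.
For general $r$, Brakensiek and Guruswami~\cite{BG16} proved it NP-hard to
$2$-color a strongly $\lceil3r/2\rceil$-colorable hypergraph without monochromatic
edges. They conjectured the same for $r+1$ colors, which Theorem~\ref{thm:gap}
implies. In~\cite{BG17} they obtained our NO case with about $r+\sqrt r$ colors,
under a conjecture on a variant of Label Cover.

\begin{proof}[Proof of Theorem~\ref{thm:hard} from Theorem~\ref{thm:gap}]
Let $r=k-\ell-1$, with $\ell=0$ in (a). Choose $\eta>0$ with
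$(r-\delta)(1/r+3\eta)<1-\eta$, and let $H$ be an instance of
Theorem~\ref{thm:gap} for $r$ and $\eta$. By taking disjoint copies, we may assume
$n\ge1/\eta$. We construct a $k$-uniform hypergraph $H'$ with two properties:
\begin{itemize}
\item in the YES case, $H'$ belongs to the class in question and
$\tau(H')\le(1/r+3\eta)n$;
\item in the NO case, $\tau(H')\ge(1-\eta)n$.
\end{itemize}
Given an algorithm with ratio $r-\delta$, run it on $H'$ up to its time bound, and
accept if it outputs a vertex cover of size less than $(1-\eta)n$. This
distinguishes the two cases.

(a) Let $H^+$ arise from $H$ by adding a new vertex $z_e$ to each edge $e$. In a
cover, $z_e$ can be replaced by any vertex of $e$, so $\tau(H^+)=\tau(H)$. In the
YES case, give $z_e$ the one color that is missing from $e$. This shows that $H^+$
is $(r+1)$-partite, and we take $H'=H^+$.

(b) The hypergraph $H^+$ has $n^+\le(1+\Delta)n$ vertices. Add a disjoint complete
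$(r+1)$-partite $(r+1)$-uniform hypergraph with one part of size
$\lceil\eta n\rceil$ and $r$ parts of size $n^+$. Add isolated vertices until there
are $2(r+1)n^+$ vertices in all. Finally, take new sets $Y_1,\dots,Y_\ell$ of size
$2n^+$, and replace every edge by all its extensions with one vertex from each
$Y_i$. Call the result $H'$.

A cover of $H'$ either contains some $Y_i$ or covers $H^+$, so
$\tau(H')\ge\tau(H)$. Also $\tau(H')\le\tau(H)+\lceil\eta n\rceil$. In the YES
case, the isolated vertices can be distributed so that $H'$ is $k$-partite with all
parts of size $2n^+$. Every choice of one vertex from each $Y_i$ has degree at
least $\eta n(n^+)^r$. Hence $H'$ is $\ell$-wise $\eps$-dense for
$\eps=\eta/(2^{r+1}(1+\Delta))$.
\end{proof}

It remains to prove Theorem~\ref{thm:gap}. In the YES case, the vertices will be
placed on the circle $\T$ so that every edge is close to a regular $r$-gon. Arcs of
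the circle then provide both the coloring and the small cover.

The framework is that of~\cite{O26c}. From there we take the circle-valued vectors
on a layered Label Cover instance, the lists obtained from Austin's theorem,
Lemmas~\ref{lem:inf}, \ref{lem:align} and~\ref{lem:sep}, and the geometrically
distributed coefficients. That paper analyzes functions that change sign under a
half-turn. We need rotations by multiples of $1/r$, so we add a uniform block $y$
in the last layer and show that Lipschitz functions hardly depend on it. We also
give all links positive length, which bounds the degrees. All steps are proved
below, apart from the two published theorems that we state next.

\subsection{Tools}
A \emph{Label Cover} instance is a bipartite multigraph $(U,W,\mathcal E)$ with a
map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e$. A labeling $\Lambda$ assigns
elements of $\Sigma_U$ to $U$ and elements of $\Sigma_W$ to $W$. It satisfies
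$e=(u,w)$ if $\pi_e(\Lambda(u))=\Lambda(w)$. The \emph{value} is the largest
fraction of edges satisfied by a labeling. The PCP theorem for 3SAT with bounded
occurrences and parallel repetition give the following.

\begin{theorem}[\cite{ALMSS98,F98,R98}]\label{thm:lc}
For every $\sigma>0$ there are finite alphabets $\Sigma_U,\Sigma_W$ and a constant
$D$ such that it is NP-hard to distinguish value $1$ from value at most $\sigma$
for Label Cover instances of maximum degree at most $D$.
\end{theorem}

\begin{theorem}[Austin {\cite[Theorem~1.1]{A16}}]\label{thm:junta}
For all $L,\gamma>0$ there is an integer $J(L,\gamma)\ge1$ with the following
property. For every finite set $M$ and every $L$-Lipschitz function
$f:[0,1]^M\to[0,1]$, there is an $S\subseteq M$ with $|S|\le J(L,\gamma)$ and
$\|f-\Ex[f\mid S]\|_2\le\gamma$.
\end{theorem}

Here $\Ex[f\mid S]$ is the conditional expectation given the coordinates in $S$.
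Austin states the bound in $L^1$, which suffices because
$\|\cdot\|_2^2\le\|\cdot\|_1$ for functions bounded by $1$. Through the quotient
map, the theorem also applies on $\T^M$.

Let $E_S$ be the operator that averages over the coordinates in $S$. The
\emph{influence} of a coordinate $a$ is $\Inf_a(f)=\|f-E_{\{a\}}f\|_2$. It is a
seminorm in $f$, and $\Inf_a(f)\le\|f\|_2$.

\begin{lemma}\label{lem:inf}
Let $L,\alpha>0$, $\beta=\alpha/(2J(L,\alpha))$ and $K=J(L,\beta/2)$. For every
$L$-Lipschitz $f:\T^M\to[0,1]$, at most $K$ coordinates have influence at least
$\beta$. If no coordinate has influence at least $2\beta$, then
$\|f-\Ex f\|_2\le2\alpha$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:junta} with error $\beta/2$ gives a set of at most $K$ coordinates
outside which all influences are at most $\beta/2$. For the second claim, take the
set $S$ for error $\alpha$. By telescoping,
$$\|\Ex[f\mid S]-\Ex f\|_2=\|E_{M\setminus S}(f-E_Sf)\|_2\le\|f-E_Sf\|_2
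\le\sum_{a\in S}\Inf_a(f)\le\alpha.\qedhere$$
\end{proof}

An \emph{$(s,d)$-list system} on $[N]$ assigns a set $A(I)$ of at most $d$ labels
to every $I\subseteq[N]$ with $1\le|I|\le s$. It is \emph{separated} if
$A(I)\cap A(I')=\emptyset$ whenever $\max I<\min I'$. An $s$-element set
$B\subseteq[N]$ is \emph{aligned} if there is a map $o$ from labels to $B$ such
that $o(a)\in I$ whenever $I\subseteq B$ and $a\in A(I)$.

\begin{lemma}\label{lem:align}
For all integers $s,d\ge1$ and all $\alpha>0$, there are an $N$ and a rational
distribution $\mu$ on the $s$-element subsets of $[N]$ such that, for every
separated $(s,d)$-list system on $[N]$, a set $B\sim\mu$ is aligned with
probability at least $1-\alpha$.
\end{lemma}
\begin{proof}
Given a separated system, let $c(a)=\min\{\max I\mid a\in A(I)\}$ for each listed
label $a$. If $a\in A(I)$, then $c(a)\le\max I$, and separation gives
$c(a)\ge\min I$. So $C(I)=\{c(a)\mid a\in A(I)\}$ is a set of at most $d$ integers
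in $[\min I,\max I]$. Call any list system with this property a \emph{cut system}.
If $B$ is aligned for $C$ by the map $o$, then it is aligned for $A$ by $o\circ c$.

It is thus enough to find $\mu$ that works for all cut systems. There are finitely
many of them on $[N]$. By the minimax theorem, it suffices to show that for every
\emph{random} cut system $C$, some fixed $B$ is aligned with probability at least
$1-\alpha$. The game has payoffs $0$ and $1$, so $\mu$ can then be taken rational.

Let $\xi=\alpha/(s2^{s+1})$ and $h=\lceil d/\xi\rceil$, and put
$w(I,x,x')=\Ex\,|C(I)\cap[x,x']|$. Color each $Y\subseteq[N]$ with
$3\le|Y|\le s+2$ by the sequence of the numbers
$\lfloor w(Y\setminus\{x,x'\},x,x')/\xi\rfloor$, where $x<x'$ runs in order through
the pairs of consecutive elements of $Y$. The number of colors depends only on
$s,d,\alpha$. Let $N$ be large in terms of these. By Ramsey's theorem, there is a
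set $Q$ of size $(s+1)(2h+1)$ in which the color of a subset depends only on its
size. Choose $s$ elements $B\subseteq Q$ with at least $2h$ elements of $Q$ before
the first, after the last, and between any two. For $b\in B$, let $b^-$ and $b^+$
be its predecessor and successor in $Q$. The open intervals $(b^-,b^+)$ are
pairwise disjoint.

Let $b_1<b_2$ be consecutive elements of a set $I\subseteq B$. Strictly between
them lie $h$ disjoint intervals $[x,x']$ with endpoints $x<x'$ in $Q$. Since
$|C(I)|\le d$, one of these has $w(I,x,x')\le\xi$. The sets $I\cup\{x,x'\}$ and
$I\cup\{b_1^+,b_2^-\}$ have the same color, and the added pairs occupy the same
positions. Hence $w(I,b_1^+,b_2^-)\le2\xi$.

There are at most $s2^s$ choices of $(I,b_1,b_2)$. So with probability at least
$1-\alpha$, the set $C(I)$ misses $[b_1^+,b_2^-]$ for all of them. In that event
$C(I)\subseteq\bigcup_{b\in I}(b^-,b^+)$ for every nonempty $I\subseteq B$. Any map
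$o:[N]\to B$ that sends $(b^-,b^+)$ to $b$ then shows that $B$ is aligned.
\end{proof}

\subsection{The Reduction}
We may assume that $\delta$ is rational. Choose constants in the following order.
\begin{enumerate}
\item Let $L=\max\{2r(r+1),\lceil2/\delta\rceil\}$ and $\alpha=\delta/(10r)$. Take
$\beta$ and $K$ from Lemma~\ref{lem:inf}.
\item Let $m=\lceil L/\beta\rceil$ and $\lambda=\alpha/K$. Let $\nu$ be the
distribution on $\{0,1/m,\dots,1\}$ with $\nu(i/m)$ proportional to $\lambda^i$.
Choose $s$ with $(1-\nu(1))^s\le\alpha$.
\item Let $\gamma=\alpha\beta$ and $d=m^sJ(sL,\gamma)$. Take $N$ and $\mu$ from
Lemma~\ref{lem:align}.
\item Let $\sigma=\alpha/(4^Nd^2)$. Let $R\ge2L(s+2)/\gamma$ be a multiple of $rL$,
and let $\Gamma\subseteq\T$ be the group of multiples of $1/R$.
\end{enumerate}
We start from an instance of Theorem~\ref{thm:lc} for this $\sigma$.

\paragraph{Layers.}
For $0\le j\le N$, the \emph{questions} of layer $j$ are the tuples in
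$W^j\times U^{N-j}$. The set of labels of layer $j$ is
$M_j=\Sigma_W^j\times\Sigma_U^{N-j}$. A \emph{chain} is a tuple
$\ee=(e_1,\dots,e_N)\in\mathcal E^N$, where $e_c=(u_c,w_c)$. It determines the
questions
$$q_j=(w_1,\dots,w_j,u_{j+1},\dots,u_N),\qquad 0\le j\le N.$$
For $i\le j$ it also determines the map $\pi_{ij}:M_i\to M_j$ that applies
$\pi_{e_c}$ in each position $c$ with $i<c\le j$ and keeps the other entries.

\paragraph{An auxiliary graph.}
The \emph{nodes} are the pairs $z=(q,x)$, where $q$ is a question of some layer $j$
and $x\in\Gamma^{M_j}$. For $c\in\Gamma$ we write $z+c=(q,x+c)$. There are two
kinds of links:
\begin{itemize}
\item $(q,x)$ is linked to $(q,x')$ if $x$ and $x'$ are at distance $1/R$;
\item $(q_j,x)$ is linked to $(q_0,x\circ\pi_{0j})$, for every chain, every
$j\in[N]$ and every $x\in\Gamma^{M_j}$.
\end{itemize}
Every link has length $1/R$, and $\dist$ is the shortest-path distance, which may
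be infinite. Each question occurs in at most $D^N$ chains. So this graph has
polynomial size and bounded degree.

\paragraph{Vertices.}
Consider the following experiment. Independently choose a uniform chain $\ee$, a
set $B\sim\mu$, uniform points $\theta_j\in[0,1]^{M_j}$ for $j\in[N]$, and a
uniform point $y\in\T^{M_N}$. Choose independent coefficients $t_j\sim\nu$ for
$j\in B$, and put $t_j=0$ for $j\in[N]\setminus B$. Let
\begin{equation}\label{eq:Z}
Z\;=\;y\circ\pi_{0N}+\sum_{j\in[N]}t_j\,(\theta_j\circ\pi_{0j})\pmod 1,
\end{equation}
which is a point of $\T^{M_0}$. To discretize it, round the entries of $\theta$ and
$y$ down to multiples of $1/R$, evaluate~\eqref{eq:Z}, and round down once more.
This gives $\hat Z\in\Gamma^{M_0}$ within distance $(s+2)/R$ of $Z$.

The tuple formed by $B$, $t$ and the rounded $\theta$ and $y$ has a fixed rational
distribution on a finite set. It can therefore be generated from a uniform element
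of a fixed finite set $\Xi$. The vertex set of $H$ is $\mathcal E^N\times\Xi$. The
\emph{location} of a vertex $v$ is the node $z(v)=(q_0,\hat Z)$ that it generates.

\paragraph{Edges.}
Call a tuple of vertices $(v_0,\dots,v_{r-1})$ a \emph{polygon} if
$$\dist\big(z(v_i),\,z(v_0)+i/r\big)\le1/L\qquad\text{for all }i\in[r-1].$$
If some polygon has a repeated entry, we output the complete $r$-uniform hypergraph
on $\lceil r/\delta\rceil$ vertices, which is a NO instance. Otherwise we output
$H$, whose edges are the vertex sets of the polygons.

The construction takes polynomial time. A ball of radius $1/L$ contains a bounded
number of nodes, and each node is the location of at most $D^N|\Xi|$ vertices.
Given one entry of a polygon, there are thus boundedly many choices for $v_0$, and
then for the remaining entries. So $H$ has bounded degree.

\subsection{Completeness}
Let $\Lambda$ satisfy all edges. For a question $q$, let $\Lambda(q)$ be the tuple
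of the labels of its entries, and put $\varphi(q,x)=x(\Lambda(q))\in\T$. A link of
the first kind changes $\varphi$ by at most $1/R$. A link of the second kind
preserves $\varphi$, since $\pi_{0j}(\Lambda(q_0))=\Lambda(q_j)$. Moreover,
$\varphi(z+c)=\varphi(z)+c$.

Place each vertex $v$ at $\psi(v)=\varphi(z(v))$. In every polygon, $\psi(v_i)$ is
within $1/L$ of $\psi(v_0)+i/r$. Any two entries are therefore placed at distance
at least $1/r-2/L\ge1/(r+1)$. In particular, no polygon has a repeated entry. A
partition of $\T$ into $r+1$ half-open arcs of equal length gives a strong
$(r+1)$-coloring.

Every closed arc of length $1/r$ contains one of the points $\psi(v_0)+i/r$. So the
vertices placed in any closed arc of length $1/r+2/L$ form a cover. Taking a random
such arc shows that $\tau(H)\le(1/r+2/L)n\le(1/r+\delta)n$.

\subsection{Soundness}
Suppose that the value is at most $\sigma$ and that no polygon has a repeated
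entry. Let $\mathcal I$ be a nonempty independent set of $H$. We must show that
$|\mathcal I|\le\delta n$.

On the nodes, define $F(z)=\max\{0,\,1-L\cdot\dist(z,z(\mathcal I))\}$. If
$v\in\mathcal I$, then $F(z(v))=1$. Also $F(z(v)+i/r)=0$ for some $i\in[r-1]$, since
otherwise $v$ would be the first entry of a polygon inside $\mathcal I$. Hence, for
a uniformly random vertex $v$,
\begin{equation}\label{eq:ind}
\frac{|\mathcal I|}{n}\;\le\;\sum_{i=1}^{r-1}\Ex\,\big|F(z(v)+i/r)-F(z(v))\big| .
\end{equation}

For a question $q$ of layer $j$, the links of the first kind make $F(q,\cdot)$ an
$L$-Lipschitz function on $\Gamma^{M_j}$. Fix an $L$-Lipschitz extension
$F_q:\T^{M_j}\to[0,1]$. For every chain, every $j\in[N]$ and every $x\in\T^{M_j}$,
we have
\begin{equation}\label{eq:compat}
|F_{q_0}(x\circ\pi_{0j})-F_{q_j}(x)|\;\le\;3L/R\;\le\;\gamma .
\end{equation}
This follows by rounding $x$ to $\Gamma^{M_j}$ and using one link of the second
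kind.

For fixed $\ee$, $t$ and $\theta$, regard $F_{q_0}(Z)$ as a function of $y$ alone:
$$f_{\ee,t,\theta}(y)=F_{q_0}(Z).$$
It is $L$-Lipschitz on $\T^{M_N}$. Call $a\in M_N$ \emph{heavy} if
$\Inf_a(f_{\ee,t,\theta})\ge2\beta$. Rotating $y$ rotates $Z$ by the same amount.
So, by Lemma~\ref{lem:inf}, the right side of~\eqref{eq:ind} is small if heavy
labels rarely exist. To show this, we first confine the heavy labels to short
lists.

Call $t\in\{0,1/m,\dots,1\}^N$ \emph{full} if its support $I$ has at most $s$
elements and some entry equals $1$. For a chain $\ee$ and a full $t$, let
$i=\min I$ and define
$$g_{\ee,t}\big((\theta_j)_{j\in I}\big)
=F_{q_i}\Big(\sum_{j\in I}t_j\,(\theta_j\circ\pi_{ij})\bmod1\Big).$$
This is an $sL$-Lipschitz function on the cube whose coordinates are the pairs
$(j,a)$ with $j\in I$ and $a\in M_j$. Let $S_{\ee,t}$ be the first set of
coordinates, in a fixed order, that satisfies Theorem~\ref{thm:junta} for this
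function with parameters $sL$ and $\gamma$. Put
$$A_\ee(I)=\{\pi_{jN}(a)\mid (j,a)\in S_{\ee,t}\text{ for some full $t$ with
support }I\}\subseteq M_N .$$
At most $m^s$ vectors $t$ have support $I$, so $A_\ee$ is an $(s,d)$-list system.

\begin{lemma}\label{lem:list}
Fix a chain $\ee$ and a full $t$ with support $I$. With probability at least
$1-\alpha$ over $\theta$, all heavy labels lie in $A_\ee(I)$.
\end{lemma}
\begin{proof}
Choose $b$ with $t_b=1$. Let $\theta'$ arise from $(\theta_j)_{j\in I}$ by
replacing $\theta_b$ with the fractional part of $\theta_b+y\circ\pi_{bN}$. For
every $y$, the point $\theta'$ is uniformly distributed. Since $t_b=1$, we have
$Z=\sum_{j\in I}t_j(\theta'_j\circ\pi_{0j})$ modulo $1$. So~\eqref{eq:compat} gives
$|f_{\ee,t,\theta}(y)-g_{\ee,t}(\theta')|\le\gamma$.

Let $\bar g=\Ex[g_{\ee,t}\mid S_{\ee,t}]$ and $h_\theta(y)=\bar g(\theta')$. As a
function of $(\theta,y)$, the difference $f_{\ee,t,\theta}(y)-h_\theta(y)$ has
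$L^2$-norm at most $2\gamma$. Hence
$\Ex_\theta\|f_{\ee,t,\theta}-h_\theta\|_2\le2\gamma$. The function $h_\theta$
depends only on the coordinates of $y$ in $A_\ee(I)$. A heavy label outside this
set therefore forces $\|f_{\ee,t,\theta}-h_\theta\|_2\ge2\beta$. By Markov's
inequality, this has probability at most $\gamma/\beta=\alpha$.
\end{proof}

The next lemma is the only place where we use that the value is small.

\begin{lemma}\label{lem:sep}
With probability at least $1-\alpha$ over $\ee$, the system $A_\ee$ is separated.
\end{lemma}
\begin{proof}
Fix $I$ and $I'$ with $\max I<\min I'=c$, and fix all edges of the chain except
$e_c=(u_c,w_c)$. If $t$ has support $I$, then $g_{\ee,t}$ is determined by
$q_{\min I}$ and the maps $\pi_{ij}$ with $i,j\in I$. These depend on $e_c$ only
through $u_c$. Collect the $c$-th entries of all $a$ with $(j,a)\in S_{\ee,t}$,
over all full $t$ with support $I$. This gives a set
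$\mathcal L(u_c)\subseteq\Sigma_U$ of size at most $d$ that depends only on $u_c$.

For $I'$, the question $q_c$ has $w_c$ in position $c$, and the maps $\pi_{cj}$ do
not involve $e_c$. So the same construction gives a set
$\mathcal L'(w_c)\subseteq\Sigma_W$ of size at most $d$ that depends only on $w_c$.

If $A_\ee(I)$ meets $A_\ee(I')$, then comparing $c$-th entries shows that
$\pi_{e_c}(\mathcal L(u_c))$ meets $\mathcal L'(w_c)$. Label each $u\in U$ with a
random element of $\mathcal L(u)$ and each $w\in W$ with a random element of
$\mathcal L'(w)$, arbitrarily if the set is empty. Every such edge $e_c$ is then
satisfied with probability at least $1/d^2$. Thus the two lists meet for at most a
$d^2\sigma$ fraction of the choices of $e_c$. There are at most $4^N$ pairs
$(I,I')$, and $4^Nd^2\sigma=\alpha$.
\end{proof}

\begin{lemma}\label{lem:heavy}
The probability over $(\ee,B,t,\theta)$ that a heavy label exists is at most
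$5\alpha$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:sep} and~\ref{lem:align}, the set $B$ is aligned for $A_\ee$
except with probability $2\alpha$. For each pair $(\ee,B)$ fix a map $o:M_N\to B$,
chosen to witness the alignment whenever $B$ is aligned. By the choice of $s$, the
vector $t$ is full except with probability $\alpha$. Together with
Lemma~\ref{lem:list}, this shows that, except with probability $4\alpha$, every
heavy label $a$ satisfies $t_{o(a)}>0$.

It remains to bound by $\alpha$ the probability that some heavy label $a$ has
$t_{o(a)}>0$. Fix $\ee$, $B$ and $\theta$. Then $o$ is fixed, and the $t_j$ with
$j\in B$ are still independent with law $\nu$. For $j\in B$, define
\begin{align*}
\mathcal X_j&=\{t\mid t_j>0,\text{ and }\Inf_a(f_{\ee,t,\theta})\ge2\beta
\text{ for some $a$ with }o(a)=j\},\\
\mathcal Y_j&=\{t\mid \Inf_a(f_{\ee,t,\theta})\ge\beta
\text{ for some $a$ with }o(a)=j\}.
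\end{align*}
Decreasing $t_j$ by $1/m$ changes $f_{\ee,t,\theta}$ by at most $L/m\le\beta$ at
every point, and so changes each influence by at most $\beta$. This operation
therefore maps $\mathcal X_j$ injectively into $\mathcal Y_j$. It also multiplies
the probability of $t$ by $1/\lambda$. Hence
$\Pr[\mathcal X_j]\le\lambda\Pr[\mathcal Y_j]$. By Lemma~\ref{lem:inf}, each $t$
lies in at most $K$ of the sets $\mathcal Y_j$. We conclude that
$$\sum_{j\in B}\Pr[\mathcal X_j]\;\le\;\lambda\sum_{j\in B}\Pr[\mathcal Y_j]
\;\le\;\lambda K\;=\;\alpha.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We have checked the running time, the degree bound and completeness. For soundness,
consider one term of~\eqref{eq:ind}. Replacing $\hat Z$ by $Z$ changes it by at
most $2L(s+2)/R\le\alpha$, and turns it into
$$\Ex\,\big|f_{\ee,t,\theta}(y+i/r)-f_{\ee,t,\theta}(y)\big| .$$
Both $y$ and $y+i/r$ are uniform. If there is no heavy label, Lemma~\ref{lem:inf}
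therefore bounds the expectation over $y$ by $4\alpha$. Otherwise we bound it by
$1$. By Lemma~\ref{lem:heavy}, each term of~\eqref{eq:ind} is at most
$\alpha+4\alpha+5\alpha=10\alpha$. So $|\mathcal I|\le10r\alpha n=\delta n$, that
is, $\tau(H)\ge(1-\delta)n$.
\end{proof}

\section{Further Research}
We have not determined the threshold with a hidden partition at a fixed density
$\eps$. Our bounds for $\eps$-dense instances meet only as $\eps\to0$. For balanced
$\ell$-wise dense instances with $1\le\ell<k/2$, they leave the limiting threshold
between $k-\ell-1$ and $k-\ell$. Closing this gap may require a rounding that uses
the $\ell$ recoverable parts together with linear equations on the others.

\end{document}
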